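\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\calP{{\cal P}}
\def\calQ{{\cal Q}}
\def\calR{{\cal R}}
\def\calI{{\cal I}}
\def\calK{{\cal K}}
\def\HS{{\rm HS}}
\def\re{\mathop{\rm Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\def\done{\hfill$\square$\medskip}

\begin{document}

\title{On Cayley Table Completion via Convex Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filling in the multiplication table of a finite group is a standard test of whether a learning method finds a rule or memorizes its data. Every unfolding of such a table has full rank, so the theory of low-rank completion does not say what norm regularization can achieve on it. We answer this question for the tensor nuclear norm and every finite group. If the group has order $N$ and its irreducible representations have degrees $d_\rho$, exact recovery is impossible from any set of fewer than $N\max\{(\sum_\rho d_\rho^3)^{1/2},\max_\rho d_\rho^2\}$ cells, and it succeeds from a random set larger by a factor $O(\log^3N)$. We also show that no convex rotation-invariant penalty prefers the true table to the memorized one until the number of random cells is of order $N^{1/2}\sum_\rho d_\rho^{3/2}\ge N^{5/4}$. For approximate recovery this bound is attained, up to logarithmic factors, whenever all degrees are $O(N^{1/3})$. The proofs rest on a description of the subgradients of the nuclear norm at a group table and on concentration inequalities for tensors with randomly sampled fibers.
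\end{abstract}

\section{Introduction}

Let $G$ be a group of order $N\ge3$ whose elements are known only as labels, and suppose that the product $ab$ is revealed for the pairs $(a,b)$ in a set $\Omega\subseteq G\times G$. Cayley table completion asks for the remaining products. This is the task on which grokking was discovered (Power et al., 2022). It has since been used to study feature learning (Nanda et al., 2023; Morwani et al., 2024) and the competition in norm between memorizing and generalizing networks (Varma et al., 2023). In principle few cells are needed. A table is determined by the rows of at most $\log_2N$ generators, so there are $\exp\{O(N\log^2N)\}$ tables, and by a union bound $O(N\log^2N/\epsilon)$ random cells determine all but a fraction $\epsilon$ of the products.

Huh (2026) put forward this task as a counterpart of matrix completion. He asked for exact recovery bounds, and for a separation between ``geometric'' compression, by norms and low rank, and ``algorithmic'' compression. The present paper concerns the geometric side of that problem: how many cells does a convex norm penalty need? Encode the table as the tensor
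$$
T(a,b,c)={\mathbb I}\{ab=c\},\qquad a,b,c\in G.
$$
Observing the cell $(a,b)$ reveals the fiber $T(a,b,\cdot)$. Denote by $\calP_\Omega$ the map that keeps the observed fibers of a tensor and sets the others to zero. Thus $\calP_\Omega T$ is the memorized table.

The usual reduction to matrices is of no use here. Each of the three unfoldings of $\calP_\Omega T$ has orthogonal rows, whose squared lengths count the observed cells with a given first factor, second factor or product. Its nuclear norm is therefore smaller than that of the same unfolding of $T$ as soon as one cell is missing. One can instead minimize the tensor nuclear norm
$$
\|X\|_*=\min\Big\{\sum_j\|x_j\|\|y_j\|\|z_j\|:\ X=\sum_jx_j\otimes y_j\otimes z_j,\quad x_j,y_j,z_j\in\C^G\Big\},
$$
which leads to the convex program
\begin{equation}\label{eq:nnm}
\min_X\|X\|_*\qquad{\rm subject\ to\ }\calP_\Omega X=\calP_\Omega T.
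\end{equation}
Equivalently, one interpolates the one-hot labels by a complex bilinear network $(a,b)\mapsto\sum_jx_j(a)y_j(b)z_j$ of unrestricted width, and minimizes $\sum_j(\|x_j\|^3+\|y_j\|^3+\|z_j\|^3)$.

Existing results do not cover (\ref{eq:nnm}). The guarantees of Yuan and Zhang (2016, 2017) need low multilinear rank, and for $T$ they ask for order $N^3$ entries. Potechin and Steurer (2017) allow orthogonally decomposable tensors of full rank, but then use about $N^{5/2}$ independently sampled entries, and these meet every cell of the table. Derksen (2016) computed the nuclear norm of a complete group table, and Morwani et al.\ (2024) described maximum margin networks trained on complete tables. For partial tables of modular addition, Mohamadi et al.\ (2024) obtained small classification error from about $N^{5/3}$ cells with an $\ell_\infty$ bound on the weights. Tian (2025) gave sample sizes at which group features remain local maxima of a single-neuron energy. To our knowledge, no exact recovery threshold for (\ref{eq:nnm}) was known for any family of groups.

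We determine this threshold for all groups. Let $d_\rho$ be the degrees of the irreducible complex representations of $G$, and write
$$
D=\max_\rho d_\rho,\qquad S=\sum_\rho d_\rho^3,\qquad n_*(G)=N\max\{\sqrt S,\,D^2\}.
$$
If $|\Omega|<n_*(G)$, then $T$ does not solve (\ref{eq:nnm}), however the cells are chosen. If $Cn_*(G)\log^3N$ cells are drawn at random, then $T$ is the only solution with high probability.

It is natural to ask whether another penalty can do better. We consider all convex penalties that are unchanged by a unitary change of basis in each mode. This class contains the nuclear norm and all unitarily invariant norms of the unfoldings. None of its members prefers $T$ to the memorized table when the number of random cells is below one sixth of
$$
n_\circ(G)=\sqrt N\sum_\rho d_\rho^{3/2}\ \ge\ N^{5/4}.
$$
The whole class is thus separated from the counting bound by a power of $N$, for every group. Conversely, one member recovers almost all of the table from $n_\circ(G)+ND$ cells, up to logarithmic factors. Some examples follow, with constants and logarithms omitted except in the last row of the middle column.
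\begin{center}
\begin{tabular}{lcc}
\hline
Group & Nuclear norm (exact) & Best penalty (approximate)\\ \hline
abelian, dihedral & $N^{3/2}$ & $N^{3/2}$\\
${\rm SL}_2({\mathbb F}_m)$ & $N^{5/3}$ & $N^{4/3}$\\
symmetric & $N^{2-o(1)}$ & between $N^{5/4}$ and $N^{3/2}$\\
affine group of ${\mathbb F}_m$ & at least $(1-1/m)N^2$ & between $N^{5/4}$ and $N^{3/2}$\\ \hline
\end{tabular}
\end{center}

Our upper bound for (\ref{eq:nnm}) uses a dual certificate built by the golfing scheme of Gross (2011). Two features of group tables call for new arguments. First, $T$ has no orthogonal complement in any mode, and the freedom in the certificate has to come from interactions among different representations. Second, the entries of a fiber are sampled together, so spectral norm bounds for tensors with independent entries are not available. Our lower bound uses the fact that a representation of degree above one gives $T$ a continuum of optimal decompositions, with all of which a certificate must agree.

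Section \ref{sec:tensor} develops the algebra. Sections \ref{sec:exact} and \ref{sec:general} treat the nuclear norm and general penalties, respectively. The probability bounds that they use are proved in Sections \ref{sec:proj} and \ref{sec:sparse}, and Section \ref{sec:disc} records what remains open.

\section{Group Tensor}\label{sec:tensor}

All tensors are complex. We write $\langle X,Y\rangle=\sum\overline{X(a,b,c)}Y(a,b,c)$ and $\|X\|_\HS^2=\langle X,X\rangle$. The dual of the nuclear norm is the spectral norm
$$
\|X\|=\max_{\|x\|=\|y\|=\|z\|=1}|\langle X,x\otimes y\otimes z\rangle|\ \le\ \|X\|_\HS.
$$
For vectors and matrices, $\|\cdot\|$ is the Euclidean and the operator norm. The fiber $X(a,b,\cdot)$ is written $X_{ab}$, or $X_\omega$ when $\omega=(a,b)$. The standard basis of $\C^G$ is $\{e_a\}$, and $L=\log N$.

\subsection{Blocks and Projections}

Take the irreducible representations $\rho$ to be unitary, and recall that $\sum_\rho d_\rho^2=N$. For $u,v\in\C^{d_\rho}$ define $\varphi^\rho_{uv}\in\C^G$ by
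$$
\varphi^\rho_{uv}(a)=\sqrt{d_\rho/N}\;u^*\rho(a)v,
$$
and write $\varphi^\rho_{ij}$ when $u,v$ are standard basis vectors. By Schur orthogonality, $\|\varphi^\rho_{uv}\|=\|u\|\|v\|$ and the $\varphi^\rho_{ij}$ form an orthonormal basis of $\C^G$. Let $P_\rho$ be the orthogonal projection onto the span of $\{\varphi^\rho_{ij}\}_{i,j}$, and $\bar P_\rho$ its complex conjugate. Then
\begin{equation}\label{eq:diag}
P_\rho(a,a)=\sum_b|P_\rho(a,b)|^2=d_\rho^2/N\le\mu,\qquad|P_\rho(a,b)|\le\mu,\qquad{\rm where\ }\mu=D^2/N.
\end{equation}
Define
\begin{equation}\label{eq:M}
M_\rho=\sum_{i,j,k}\varphi^\rho_{ij}\otimes\varphi^\rho_{jk}\otimes\overline{\varphi^\rho_{ik}},\qquad{\rm so\ that}\quad M_\rho(a,b,c)=(d_\rho/N)^{3/2}\,{\rm tr}\,\rho(abc^{-1}).
\end{equation}
The sum is the same if $i$, $j$ and $k$ run over any three orthonormal bases of $\C^{d_\rho}$. The character of the regular representation gives
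\begin{equation}\label{eq:T}
T=\sum_\rho\sqrt{N/d_\rho}\;M_\rho .
\end{equation}

Put $W=\sum_\rho M_\rho$. Since $|{\rm tr}(ABC)|\le\|A\|_\HS\|B\|_\HS\|C\|_\HS$ for matrices,
\begin{equation}\label{eq:Wbd}
|\langle W,x\otimes y\otimes z\rangle|\le\sum_\rho\|P_\rho x\|\|P_\rho y\|\|\bar P_\rho z\|,
\end{equation}
and so $\|W\|\le1$. Also $\langle W,T\rangle=\sqrt N\sum_\rho d_\rho^{5/2}$, which is the cost of the decomposition (\ref{eq:M})--(\ref{eq:T}). Hence $\|T\|_*=\langle W,T\rangle$, and that decomposition is optimal for every choice of bases. This computation is due to Derksen (2016).

The projections $P_\rho\otimes P_{\rho'}\otimes\bar P_{\rho''}$ split the space of tensors into orthogonal blocks. Let $\calQ$ be the projection onto the blocks in which at least two of $\rho,\rho',\rho''$ coincide, and $\calQ^\perp=\calI-\calQ$. With
$$
\calQ_{12}=\sum_\rho P_\rho\otimes P_\rho\otimes I,\quad\calQ_{13}=\sum_\rho P_\rho\otimes I\otimes\bar P_\rho,\quad\calQ_{23}=\sum_\rho I\otimes P_\rho\otimes\bar P_\rho,
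$$
we have
\begin{equation}\label{eq:Q}
\calQ=\calQ_{12}+\calQ_{13}+\calQ_{23}-2\calQ_{23}\calQ_{13},\qquad\calQ T=T,\qquad\calQ W=W.
\end{equation}
If $U=\sum_\rho\epsilon_\rho P_\rho$ with independent random signs, then $\calQ_{12}=\E(U\otimes U\otimes I)$, and likewise for $\calQ_{13}$ and $\calQ_{23}$. These three maps therefore do not increase the spectral norm, and
\begin{equation}\label{eq:six}
\|\calQ^\perp X\|\le6\|X\|.
\end{equation}

\subsection{Subgradients at a Group Table}

The subdifferential of the nuclear norm at $T$ is
$$
\partial\|T\|_*=\{Y:\ \|Y\|\le1,\ \re\langle Y,T\rangle=\|T\|_*\}.
$$
The next lemma identifies its affine hull. Part (i) is a version for direct sums of Lemma 1 of Yuan and Zhang (2016), which treats a single low-rank block; see also Guan, Jiang and Li (2025).

\begin{lemma}\label{lm:sub}
(i) If $\calQ Y=W$ and $\|\calQ^\perp Y\|\le1/6$, then $Y\in\partial\|T\|_*$.\\
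(ii) Every $Y\in\partial\|T\|_*$ satisfies $\calQ Y=W$.
\end{lemma}

\pf{Lemma \ref{lm:sub}}
(i) We have $\langle Y,T\rangle=\langle W,T\rangle=\|T\|_*$, so only $\|Y\|\le1$ needs proof. For unit vectors $x,y,z$ let
$$
m_\rho=(\|P_\rho x\|^2+\|P_\rho y\|^2+\|\bar P_\rho z\|^2)/3.
$$
These numbers sum to one. Let the largest be $m_\sigma=1-t$. By (\ref{eq:Wbd}) and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:slack}
|\langle W,x\otimes y\otimes z\rangle|\le\sum_\rho m_\rho^{3/2}\le\sqrt{1-t}\le1-t/2.
\end{equation}
Write $x=x'+x''$ with $x'=P_\sigma x$, and split $y$ and $z$ in the same way, using $\bar P_\sigma$ for $z$. Then $\|x''\|^2+\|y''\|^2+\|z''\|^2=3t$. A product containing two of $x',y',z'$ lies in the range of $\calQ$. Therefore
\begin{align*}
|\langle\calQ^\perp Y,x\otimes y\otimes z\rangle|
&=|\langle\calQ^\perp Y,\ x''\otimes y''\otimes z+x''\otimes y'\otimes z''+x'\otimes y''\otimes z''\rangle|\\
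&\le\tfrac16\big(\|x''\|\|y''\|+\|x''\|\|z''\|+\|y''\|\|z''\|\big)\le t/2.
\end{align*}
Adding this to (\ref{eq:slack}) gives $\|Y\|\le1$.

(ii) Fix $\rho$ and unit vectors $u,v,w\in\C^{d_\rho}$, and drop the superscript $\rho$. The tensor $\varphi_{uv}\otimes\varphi_{vw}\otimes\overline{\varphi_{uw}}$ has positive weight in some optimal decomposition of $T$, so its inner product with $Y$ equals one. The linear functional $x\mapsto\langle Y,x\otimes\varphi_{vw}\otimes\overline{\varphi_{uw}}\rangle$ has norm at most one and takes the value one at $\varphi_{uv}$. It must then be $x\mapsto\langle\varphi_{uv},x\rangle$. The same holds with $W$ in place of $Y$. By homogeneity,
$$
\langle Y-W,\ x\otimes\varphi_{vw}\otimes\overline{\varphi_{uw}}\rangle=0\qquad{\rm for\ all\ }x,u,v,w.
$$
The tensor $\varphi_{vw}\otimes\overline{\varphi_{uw'}}$ is linear in $w$ and conjugate linear in $w'$. Polarization extends the last identity to $w\ne w'$, which gives $(I\otimes P_\rho\otimes\bar P_\rho)(Y-W)=0$. Thus $\calQ_{23}(Y-W)=0$. Freeing the second mode and polarizing in $u$ gives $\calQ_{13}(Y-W)=0$. Freeing the third and polarizing in $v$ gives $\calQ_{12}(Y-W)=0$. Now use (\ref{eq:Q}). \done

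\subsection{Fibers and Slices}

Two measures of how $W$ is spread over the table will be needed. Put
$$
f=\sqrt S/N,\qquad s=\sqrt{D/N}.
$$
By (\ref{eq:M}) and the orthogonality of characters, $\|\bar P_\rho W_{ab}\|=d_\rho^{3/2}/N$, so $\|W_{ab}\|=f$ for every cell. The matrices $M_\rho(g,\cdot,\cdot)$ and $M_\rho(\cdot,g,\cdot)$ are $\sqrt{d_\rho/N}$ times partial isometries, with orthogonal row and column spaces for different $\rho$. So the corresponding slices of $W$ have norm $s$. Accordingly, let $\tn{X}$ be the least $t\ge0$ such that
\begin{equation}\label{eq:tn}
\|\bar P_\rho X_{ab}\|\le t\,d_\rho^{3/2}/N,\qquad\|X(g,\cdot,\cdot)\|\le ts,\qquad\|X(\cdot,g,\cdot)\|\le ts
\end{equation}
for all $\rho,a,b,g$. Then $\tn{W}=1$. Since $S\le DN$, the condition $\tn{X}\le1$ implies
\begin{equation}\label{eq:cons}
\|X_{ab}\|\le f\le s,\quad\|\bar P_\rho X_{ab}\|^2\le\mu s^2,\quad\sum_bX_{ab}X_{ab}^*\preceq s^2I,\quad\sum_aX_{ab}X_{ab}^*\preceq s^2I.
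\end{equation}

\section{Exact Table Recovery}\label{sec:exact}

We say that $\Omega$ is sampled at rate $q$ if it contains each cell independently with probability $q$. Its expected size is $n=qN^2$.

\begin{theorem}\label{th:1}
Let $G$ be any group of order $N\ge3$.

(i) If $T$ is a solution of (\ref{eq:nnm}) for a set $\Omega$, then $|\Omega|\ge N\sqrt S$, and each row of the table contains at least $D^2$ cells of $\Omega$. In particular $|\Omega|\ge n_*(G)$.

(ii) For each $\beta>0$ there is a constant $C_\beta$ with the following property. If $\Omega$ is sampled at rate $q$ and
\begin{equation}\label{eq:n}
n\ge C_\beta N\big(\sqrt S\,\log^3N+D^2\log^2N\big),
\end{equation}
then $T$ is the unique solution of (\ref{eq:nnm}) with probability at least $1-N^{-\beta}$.
\end{theorem}

Part (ii) also describes the learned features. Any optimal network is then an optimal decomposition of $T$, so each of its nonzero terms, once normalized, has $t=0$ in (\ref{eq:slack}). That is, every neuron is supported on a single irreducible representation.

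\subsection{Dual Certificates}

\begin{lemma}\label{lm:cert}
(i) If $T$ solves (\ref{eq:nnm}), there is a tensor $Y=\calP_\Omega Y$ with $\calQ Y=W$ and $\|Y\|\le1$.\\
(ii) Suppose that $\calP_\Omega$ is injective on the range of $\calQ$, and that there is a tensor $Y=\calP_\Omega Y$ with $\calQ Y=W$ and $\|\calQ^\perp Y\|\le1/12$. Then $T$ is the unique solution of (\ref{eq:nnm}).
\end{lemma}

\pf{Lemma \ref{lm:cert}}
(i) At a minimum over an affine space, some subgradient is orthogonal to the direction space, which here is the kernel of $\calP_\Omega$. Apply Lemma \ref{lm:sub}(ii) to it.

(ii) Let $\Delta\ne0$ satisfy $\calP_\Omega\Delta=0$. By injectivity, $\Delta'=\calQ^\perp\Delta\ne0$. By Lemma \ref{lm:sub}(i), $Y'=Y+\Delta'/(12\|\Delta'\|_\HS)$ is a subgradient. Since $\langle Y,\Delta\rangle=0$,
$$
\|T+\Delta\|_*\ge\re\langle Y',T+\Delta\rangle=\|T\|_*+\|\Delta'\|_\HS/12>\|T\|_*.\eqno\square
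$$

\subsection{Building the Certificate}

Let $J=\lceil\log_2(48N^2)\rceil$ and define $p$ by $1-q=(1-p)^J$, so that $p\ge q/J$. We may take $\Omega=\Omega_1\cup\cdots\cup\Omega_J$, where the $\Omega_j$ are independent and sampled at rate $p$. Write $\calR_j=p^{-1}\calP_{\Omega_j}$. The golfing scheme (Gross, 2011; Cand\`es et al., 2011) sets
$$
W_0=W,\qquad W_j=\calQ(\calI-\calR_j)W_{j-1},\qquad Y_0=\sum_{j=1}^J\calR_jW_{j-1}.
$$
All the $W_j$ lie in the range of $\calQ$. It follows that $\calP_\Omega Y_0=Y_0$ and
\begin{equation}\label{eq:golf}
\calQ Y_0=W-W_J,\qquad\calQ^\perp Y_0=\calQ^\perp\sum_{j=1}^J(\calR_j-\calI)W_{j-1}.
\end{equation}
The next two lemmas control these expressions. They are proved in Sections \ref{sec:proj} and \ref{sec:sparse}. Here and below $\calR$ is distributed as $\calR_1$, the number $\gamma>0$ is arbitrary, and $C$ denotes a constant that depends only on $\gamma$ and may change between occurrences.

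\begin{lemma}\label{lm:proj}
Let $X$ be a fixed tensor and suppose that $p\ge C\mu L$. With probability at least $1-N^{-\gamma}$, the map $\calQ(\calR-\calI)\calQ$ has operator norm at most $1/2$ with respect to $\|\cdot\|_\HS$, and
$$
\tn{\calQ(\calR-\calI)X}\le\tn{X}/2.
$$
\end{lemma}

\begin{lemma}\label{lm:spec}
For a fixed tensor $X$, with probability at least $1-N^{-\gamma}$,
$$
\|(\calR-\calI)X\|\le C\Big(\frac{fL^2}{p}+\frac{sL^{3/2}}{\sqrt p}\Big)\tn{X}.
$$
\end{lemma}

\subsection{Proof of Theorem \ref{th:1}}

(i) Take $Y$ from Lemma \ref{lm:cert}(i). Its fibers vanish off $\Omega$ and have length at most $\|Y\|\le1$. Hence
$$
S=\langle W,W\rangle=\langle Y,W\rangle=\sum_{\omega\in\Omega}\langle Y_\omega,W_\omega\rangle\le|\Omega|\sqrt S/N.
$$
Next choose $\rho$ of degree $D$. From $\calQ Y=W$ we get $(I\otimes P_\rho\otimes\bar P_\rho)Y=M_\rho$. The matrix $M_\rho(a,\cdot,\cdot)$ has rank $D^2$, so $Y(a,\cdot,\cdot)$ has rank at least $D^2$. Its nonzero rows belong to observed cells $(a,b)$, which proves the second claim.

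(ii) Take $\gamma=\beta+4$. Since $S\ge\max\{N,D^3\}\ge N^{1/3}D^2$, we have $s^2\le N^{-1/6}f$, and so $s^2L^3\le CfL^2$. Because $p\ge q/J$, a large $C_\beta$ in (\ref{eq:n}) makes $p$ exceed any prescribed multiple of $\mu L+fL^2+s^2L^3$. In particular $p\ge1/N$.

Apply Lemmas \ref{lm:proj} and \ref{lm:spec} to $\calR_j$ and $W_{j-1}$, which are independent. Outside an event of probability $2JN^{-\gamma}\le N^{-\beta}$, their conclusions hold for every $j$. Then $\tn{W_j}\le2^{-j}$, and by (\ref{eq:six}) and (\ref{eq:golf}),
$$
\|\calQ^\perp Y_0\|\le6C\Big(\frac{fL^2}{p}+\frac{sL^{3/2}}{\sqrt p}\Big)\sum_{j\ge1}2^{1-j}\le\frac1{24}.
$$
Moreover, $\calQ\calR_1\calQ$ is invertible on the range of $\calQ$, with inverse of norm at most two. This shows that $\calP_\Omega$ is injective there. It also allows us to define $Y_1=\calR_1(\calQ\calR_1\calQ)^{-1}W_J$, for which $\calP_\Omega Y_1=Y_1$ and $\calQ Y_1=W_J$. As $\|W_J\|_\HS\le2^{-J}Nf\le2^{-J}N$,
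$$
\|\calQ^\perp Y_1\|\le\|Y_1\|_\HS\le2p^{-1}2^{-J}N\le1/24.
$$
Thus $Y=Y_0+Y_1$ meets the conditions of Lemma \ref{lm:cert}(ii). \done

\section{Recovery with General Convex Penalties}\label{sec:general}

Call a penalty $R$ {\it invariant} if $R((U_1\otimes U_2\otimes U_3)X)=R(X)$ for all unitary $U_1,U_2,U_3$. Say that $R$ {\it identifies $T$ to accuracy $\epsilon$} if
$$
\calP_\Omega X=\calP_\Omega T\ {\rm\ and\ }\ R(X)\le R(T)\quad\Longrightarrow\quad\|X-T\|_\HS^2\le\epsilon N^2.
$$
For $\epsilon=0$ this is exact recovery. In general, predicting $ab$ by the coordinate of $X_{ab}$ with largest real part is then wrong on at most $2\epsilon N^2$ cells, since each wrong cell contributes at least $1/2$ to the squared error.

Let $\calK$ be the convex hull of the tensors $(U_1\otimes U_2\otimes U_3)T$. Every convex invariant $R$ satisfies $R\le R(T)$ on $\calK$. The strongest such penalty is therefore the norm $\|\cdot\|_\calK$ whose unit ball is $\calK$. By (\ref{eq:M}) and (\ref{eq:T}), this norm depends on $G$ only through the degrees $d_\rho$, and not on how the elements are labelled.

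\begin{theorem}\label{th:2}
Let $G$ be any group of order $N\ge3$, and let $\Omega$ be sampled at rate $q$.

(i) If $n\le n_\circ(G)/6$, then with probability at least $1-3N\exp(-N^{1/4}/18)$, every convex invariant penalty $R$ has $R(\calP_\Omega T)\le R(T)$ and fails to identify $T$ to accuracy $1/2$.

(ii) Let $\beta>0$ and $0<\epsilon<1$. There is a constant $C_\beta$, depending only on $\beta$, such that if
$$
n\ge C_\beta\big(\epsilon^{-1}n_\circ(G)\log^3N+\epsilon^{-2}ND\log^4N\big),
$$
then $\|\cdot\|_\calK$ identifies $T$ to accuracy $\epsilon$ with probability at least $1-N^{-\beta}$.
\end{theorem}

Note that $N^{3/2}/\sqrt D\le n_\circ(G)\le N^{3/2}$ and $D\le\sqrt N$. For fixed $\epsilon$, the two parts therefore match up to logarithmic factors when $D=O(N^{1/3})$, and the requirement in (ii) never exceeds $O(N^{3/2}\log^4N)$.

The gain over the nuclear norm comes from the following fact: every rotation of $M_\rho$ is an average of rank-one tensors with small entries. We thus need the spectral norm of the sampling error only on vectors with small entries, which is the incoherent spectral norm of Yuan and Zhang (2017).

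\begin{lemma}\label{lm:inc}
Let $\Omega$ be sampled at rate $q$ and put $E=\calP_\Omega T-qT$. With probability at least $1-N^{-\gamma}$, for all unit vectors $x,y,z$,
$$
|\langle E,x\otimes y\otimes z\rangle|\le CL^2\big(\sqrt q+\max\{\|x\|_\infty,\|y\|_\infty,\|z\|_\infty\}\big).
$$
\end{lemma}

This lemma is proved in Section \ref{sec:sparse}.

\pf{Theorem \ref{th:2}}
(i) Put $\kappa=n_\circ(G)/N$, so that $N^{1/4}\le\kappa\le\sqrt N$. Call a set of triples a matching if no two of them agree in any of the three coordinates. We claim that $\calK$ contains $\kappa$ times the indicator of every matching.

We first pass from each block to a diagonal tensor, by a modular form of a degeneration due to Strassen (1987). Let $\zeta_\rho$ be a uniformly random $d_\rho$th root of unity. In the first mode multiply $\varphi^\rho_{ij}$ by $\zeta_\rho^{i+j}$, and in the second multiply $\varphi^\rho_{jk}$ by $\zeta_\rho^k$. These are unitary maps. Averaging over them keeps exactly the terms of (\ref{eq:M}) with $i+j+k\equiv0\pmod{d_\rho}$. In such a term any two indices determine the third, so every basis vector of every mode is used once. Hence $\calK$ contains a diagonal tensor in which the value $\sqrt{N/d_\rho}$ appears $d_\rho^2$ times for each $\rho$. Averaging over permutations of the diagonal gives $\kappa\sum_ge_g\otimes e_g\otimes e_g\in\calK$. Averaging over signs deletes any chosen diagonal entries, and permuting the modes separately proves the claim. The claim also shows that $\calK$ has an interior, so $\|\cdot\|_\calK$ is indeed a norm.

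The number of observed triples $(a,b,ab)$ with a given value in a given coordinate is binomial with mean $qN\le\kappa/6$. By Chernoff's bound, all $3N$ of these numbers are at most $\kappa/3$ with the stated probability. Greedy colouring then splits the observed triples into at most $\kappa$ matchings. Since $0\in\calK$, we get $\calP_\Omega T\in\calK$, and so $R(\calP_\Omega T)\le R(T)$. On the other hand,
$$
\|\calP_\Omega T-T\|_\HS^2=N^2-|\Omega|\ge N^2-N\kappa/3>N^2/2.
$$

(ii) Assume the conclusion of Lemma \ref{lm:inc} with $\gamma=\beta$, and let $X=(U_1\otimes U_2\otimes U_3)T$. For each $\rho$ let $u,v,w$ be independent uniform unit vectors in $\C^{d_\rho}$. Averaging (\ref{eq:M}) over the three bases gives
$$
X=\sqrt N\sum_\rho d_\rho^{5/2}\;\E\Big[U_1\varphi^\rho_{uv}\otimes U_2\varphi^\rho_{vw}\otimes U_3\overline{\varphi^\rho_{uw}}\Big].
$$
The $a$th coordinate of $U_1\varphi^\rho_{uv}$ is $u^*Av$, where $A_{ij}=(U_1\varphi^\rho_{ij})(a)$. Bessel's inequality gives $\|A\|_\HS\le1$. For a fixed vector $y$ and $r\ge2$, the standard moment bound on the sphere is $(\E|u^*y|^r)^{1/r}\le C\sqrt{r/d_\rho}\,\|y\|$. Use it first for $u$, and then for $v$ and each row of $A$, together with Minkowski's inequality. This yields $(\E|u^*Av|^r)^{1/r}\le Cr/d_\rho$. With $r=2+L$ we obtain
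$$
\E\|U_1\varphi^\rho_{uv}\|_\infty\le N^{1/r}Cr/d_\rho\le CL/d_\rho,
$$
and the same bound holds in the other modes. By Lemma \ref{lm:inc},
$$
|\langle E,X\rangle|\le CL^2\sqrt N\sum_\rho d_\rho^{5/2}\Big(\sqrt q+\frac L{d_\rho}\Big)\le B:=C\big(L^2\sqrt{nND}+L^3n_\circ(G)\big).
$$
By convexity this holds for all $X\in\calK$.

Now let $\|X\|_\calK\le\|T\|_\calK$ and $\calP_\Omega X=\calP_\Omega T$. Then $X\in\calK$, so $\|X\|_\HS\le\|T\|_\HS$. Also $\langle\calP_\Omega T,T-X\rangle=0$. Therefore
$$
\|X-T\|_\HS^2\le2\re\langle T,T-X\rangle=-\frac2q\re\langle E,T-X\rangle\le\frac{4B}{n}N^2\le\epsilon N^2.\eqno\square
$$

\section{Concentration Inequalities for Projected Tensors}\label{sec:proj}

This section proves Lemma \ref{lm:proj}. Let $\delta_\omega$ be independent Bernoulli variables with mean $p$, and $\xi_\omega=\delta_\omega/p-1$. Then
$$
Z:=(\calR-\calI)X=\sum_{a,b}\xi_{ab}\,e_a\otimes e_b\otimes X_{ab}.
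$$
We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $H_\omega$ be fixed matrices with at most $N^3$ rows and columns, and suppose that
\begin{equation}\label{eq:adm}
\|H_\omega\|\le3\mu t,\qquad\Big\|\sum_\omega H_\omega H_\omega^*\Big\|\le3\mu t^2,\qquad\Big\|\sum_\omega H_\omega^*H_\omega\Big\|\le3\mu t^2.
\end{equation}
We have $|\xi_\omega|\le1/p$ and $\E\xi_\omega^2\le1/p$. So with probability at least $1-N^{-\gamma-4}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_\omega\xi_\omega H_\omega\Big\|\le Ct\big(\sqrt{\mu L/p}+\mu L/p\big)\le t/10,
\end{equation}
once $p$ is a large enough multiple of $\mu L$. We shall apply (\ref{eq:bern}) at most $1+N^3+6N\le N^4$ times. Assume that $\tn{X}\le1$.

\subsection{Operator Norm and Fibers}

We can write $\calQ=\sum_\sigma Q^\sigma\otimes\bar P_\sigma$, where $Q^\sigma$ is an orthogonal projection on $\C^{G\times G}$ with
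$$
Q^\sigma\preceq P_\sigma\otimes I+I\otimes P_\sigma+\sum_\rho P_\rho\otimes P_\rho.
$$
By (\ref{eq:diag}) and $\sum_\rho d_\rho^4/N^2\le\mu$, its diagonal entries are at most $3\mu$. Consequently
\begin{equation}\label{eq:Qs}
|Q^\sigma(\omega',\omega)|\le3\mu,\qquad\sum_\omega|Q^\sigma(\omega',\omega)|^2\le3\mu.
\end{equation}
The positive semidefinite maps $H_\omega=\calQ\calP_{\{\omega\}}\calQ$ sum to $\calQ$ and have norm $\max_\sigma Q^\sigma(\omega,\omega)\le3\mu$. They satisfy (\ref{eq:adm}) with $t=1$, which proves the first assertion of the lemma.

For fixed $\sigma$ and $\omega'$,
$$
\bar P_\sigma(\calQ Z)_{\omega'}=\sum_\omega\xi_\omega\,Q^\sigma(\omega',\omega)\bar P_\sigma X_\omega.
$$
By (\ref{eq:Qs}), the vectors in this sum satisfy (\ref{eq:adm}) with $t=d_\sigma^{3/2}/N$. This gives the required bound on the fibers of $\calQ Z$.

\subsection{Slices}

Fix $g\in G$. We check (\ref{eq:adm}) with $t=s$ for the slice $(g,\cdot,\cdot)$ of each of $\calQ_{13}Z$, $\calQ_{23}Z$ and $\calQ_{12}Z$, using (\ref{eq:diag}) and (\ref{eq:cons}) throughout. Recall that $H=yz^\top$ has $HH^*=\|z\|^2yy^*$ and $\overline{H^*H}=\|y\|^2zz^*$.

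For $\calQ_{13}Z$ the summands are $H_{ab}=e_b(\Lambda_aX_{ab})^\top$, where $\Lambda_a=\sum_\rho P_\rho(g,a)\bar P_\rho$. We have $\|\Lambda_a\|\le\mu$ and $\sum_a\Lambda_a\Lambda_a^*\preceq\mu I$. Thus $\|H_{ab}\|\le\mu s$ and
$$
\sum_{a,b}\overline{H_{ab}^*H_{ab}}=\sum_a\Lambda_a\Big(\sum_bX_{ab}X_{ab}^*\Big)\Lambda_a^*\preceq\mu s^2I.
$$
The matrix $\sum H_{ab}H_{ab}^*$ is diagonal, and its $b$th entry is
$$
\sum_\rho\sum_a|P_\rho(g,a)|^2\|\bar P_\rho X_{ab}\|^2\le\mu\sum_\rho d_\rho^3/N^2\le\mu s^2.
$$

For $\calQ_{23}Z$ only the cells $(g,b)$ contribute, with $H_{gb}=\sum_\rho(P_\rho e_b)(\bar P_\rho X_{gb})^\top$. Terms with different $\rho$ have orthogonal row and column spaces. Hence $\|H_{gb}\|\le\sqrt\mu\cdot\sqrt\mu s$, and
\begin{align*}
\sum_bH_{gb}H_{gb}^*&=\sum_\rho P_\rho\Big(\sum_b\|\bar P_\rho X_{gb}\|^2e_be_b^*\Big)P_\rho\preceq\mu s^2I,\\
\sum_b\overline{H_{gb}^*H_{gb}}&=\sum_\rho\frac{d_\rho^2}N\,\bar P_\rho\Big(\sum_bX_{gb}X_{gb}^*\Big)\bar P_\rho\preceq\mu s^2I.
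\end{align*}

For $\calQ_{12}Z$ the summands are $H_{ab}=(\Gamma_ae_b)X_{ab}^\top$, where $\Gamma_a=\sum_\rho P_\rho(g,a)P_\rho$. Again $\|H_{ab}\|\le\mu s$, and
$$
\sum_{a,b}H_{ab}H_{ab}^*\preceq s^2\sum_a\Gamma_a\Gamma_a^*\preceq\mu s^2I.
$$
The number $\theta_a=\|\Gamma_ae_b\|^2=\sum_\rho|P_\rho(g,a)|^2d_\rho^2/N$ does not depend on $b$, and $\sum_a\theta_a=\sum_\rho d_\rho^4/N^2\le\mu$. So
$$
\sum_{a,b}\overline{H_{ab}^*H_{ab}}=\sum_a\theta_a\sum_bX_{ab}X_{ab}^*\preceq\mu s^2I.
$$

By (\ref{eq:bern}), each of the three slices has norm at most $s/10$. The same is true for $\calQ_{23}\calQ_{13}Z$, because $\calQ_{23}$ acts on the slice $(g,\cdot,\cdot)$ by an average of left and right unitary multiplications. From (\ref{eq:Q}) we conclude that $\|(\calQ Z)(g,\cdot,\cdot)\|\le s/2$. Both $\calQ$ and (\ref{eq:tn}) are symmetric in the first two modes, so the slices $(\cdot,g,\cdot)$ obey the same bound. This completes the proof of Lemma \ref{lm:proj}. \done

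\section{Concentration Inequalities for Sparse Tables}\label{sec:sparse}

\subsection{Proof of Lemma \ref{lm:spec}}

After the third mode is contracted with a fixed vector, the sampled tensor becomes a matrix with independent entries. We bound that matrix directly, and chain over the third mode only. The chaining is in a supremum metric, as in Rudelson and Vershynin (2008). We use three standard facts from Ledoux and Talagrand (1991), Tropp (2012), and Boucheron, Lugosi and Massart (2013).
\begin{enumerate}
\item[(a)] (Dual Sudakov.) Let $|\cdot|$ be a seminorm on a Euclidean space and $h$ a standard Gaussian vector. The Euclidean unit ball contains an $\epsilon$-net for $|\cdot|$ of cardinality at most $\exp\{C(\E|h|/\epsilon)^2\}$.
\item[(b)] (Gaussian matrix series.) Let $g_{ab}$ be independent standard Gaussians. If all rows and columns of an $N\times N$ matrix $(m_{ab})$ have length at most $\tau$, then $\E\|(g_{ab}m_{ab})\|\le C\tau\sqrt L$.
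\item[(c)] (Concentration.) An $\ell$-Lipschitz function of independent standard Gaussians exceeds its mean by $\ell t$ with probability at most $e^{-t^2/2}$. The same holds for a convex $\ell$-Lipschitz function of independent variables in $[0,1]$.
\end{enumerate}

Assume that $\tn{X}\le1$. Put $v_{ab}=\delta_{ab}X_{ab}$ and
$$
\tau^2=\max\Big\{\max_a\Big\|\sum_bv_{ab}v_{ab}^*\Big\|,\ \max_b\Big\|\sum_av_{ab}v_{ab}^*\Big\|\Big\}.
$$
Each of these $2N$ sums has independent positive semidefinite terms of norm at most $f^2$, and a mean of norm at most $ps^2$. The matrix Chernoff inequality (Tropp, 2012) gives
\begin{equation}\label{eq:tau}
\E\tau^2\le C(ps^2+f^2L).
\end{equation}
Let $A(z)$ be the matrix with entries $g_{ab}\langle z,v_{ab}\rangle$. By symmetrization and the comparison of signs with Gaussians,
\begin{equation}\label{eq:sym}
\E\|(\calR-\calI)X\|\le\frac Cp\,\E\sup_{\|z\|\le1}\|A(z)\|.
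\end{equation}

Condition on the $\delta_{ab}$, and set $|z|=\max_{a,b}|\langle z,v_{ab}\rangle|\le f\|z\|$. A standard Gaussian vector has $\E|h|\le Cf\sqrt L$. By (a), for $1\le j\le j_0=\lceil\log_2N\rceil$ the unit ball contains a $2^{-j}f$-net with at most $\exp(C4^jL)$ points. Let $\pi_jz$ be a nearest point to $z$ in this net, and $\pi_0z=0$.

The increment $w=\pi_jz-\pi_{j-1}z$ takes at most $\exp(C4^jL)$ values. Each of them has $\|w\|\le2$ and $|w|\le3\cdot2^{-j}f$. For such a $w$, fact (b) gives $\E\|A(w)\|\le C\tau\sqrt L$, and $\|A(w)\|$ is a $|w|$-Lipschitz function of $(g_{ab})$. By (c),
$$
\E\max_w\|A(w)\|\le C\tau\sqrt L+C2^{-j}f\sqrt{4^jL}=C(\tau+f)\sqrt L.
$$
The remainder satisfies $\|A(z-\pi_{j_0}z)\|\le(f/N)(\sum g_{ab}^2)^{1/2}$, and the right side has mean at most $f$. Summing over $j$, and then using (\ref{eq:tau}) and (\ref{eq:sym}), we find
$$
\E\|(\calR-\calI)X\|\le\frac{CL^{3/2}}p(\E\tau+f)\le C\Big(\frac{fL^2}p+\frac{sL^{3/2}}{\sqrt p}\Big).
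$$
Finally, $\|(\calR-\calI)X\|$ is a convex function of $(\delta_{ab})$. It is $(f/p)$-Lipschitz, since $\|\cdot\|\le\|\cdot\|_\HS$. By (c) it exceeds its mean by $Cf\sqrt L/p$ with probability at most $N^{-\gamma}$. \done

\subsection{Proof of Lemma \ref{lm:inc}}

We first treat indicator vectors. As in Section 5 of Yuan and Zhang (2016), the point is that a very unbalanced box meets a sparse random set in few points, so its longest side need not be paid for in full.

Consider a box $A_1\times A_2\times A_3$ with nonempty sides, whose sizes in increasing order are $k_1\le k_2\le k_3$. Let $m$ be the number of triples $(a,b,ab)$ in the box, and $\hat m$ the number of these that are observed. Any two coordinates of such a triple determine the third, so $m\le k_1k_2$. There are at most $N^k$ nonempty sets of size at most $k$. Bernstein's inequality and a union bound show that, with probability at least $1-N^{-\gamma}$, all boxes satisfy
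$$
|\hat m-qm|\le C\big(\sqrt{qk_1k_2k_3L}+k_3L\big)\qquad{\rm and}\qquad\hat m\le2qk_1k_2+Ck_2L.
$$
For the second inequality, the longest side is replaced by $G$ and the union is taken over the two shorter sides only.

If $k_3L\le qk_1k_2$, then $k_3L\le\sqrt{qk_1k_2k_3L}$ and we use the first inequality. Otherwise $qk_1k_2\le\sqrt{qk_1k_2k_3L}$ and we use the second. Since $k_2\le\sqrt{k_2k_3}$, in both cases
\begin{equation}\label{eq:box}
|\langle E,1_{A_1}\otimes1_{A_2}\otimes1_{A_3}\rangle|\le C\sqrt{qL|A_1||A_2||A_3|}+CL\sum_{i<j}\sqrt{|A_i||A_j|}.
\end{equation}

Now let $x,y,z$ have length at most one and entries in $[0,\eta]$. Write $x=\int_0^\eta1_{\{x>t\}}\,dt$. If $x_{(1)}\ge x_{(2)}\ge\cdots$ are its entries, then
$$
\int_0^\eta|\{x>t\}|^{1/2}dt=\sum_ix_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sum_i\frac{x_{(i)}}{\sqrt i}\le\sqrt{1+L}.
$$
Integrating (\ref{eq:box}) over the level sets of $x$, $y$ and $z$ gives $|\langle E,x\otimes y\otimes z\rangle|\le CL^2(\sqrt q+\eta)$. For complex vectors, split the real and imaginary parts into their positive and negative parts. \done

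\section{Discussions}\label{sec:disc}

Theorem \ref{th:1} gives the sample size for exact completion by the tensor nuclear norm, for every finite group and within a factor $O(\log^3N)$. Theorem \ref{th:2} shows that no convex invariant penalty comes close to the nearly linear number of cells that determine the table. The two results depend on the group in opposite ways. Large representations raise the cost of the table in nuclear norm, to the point that an affine group must be shown almost in full. Yet they lower the sample size of the best invariant penalty for ${\rm SL}_2({\mathbb F}_m)$, because a large block cannot be rotated so as to concentrate on a few cells.

The norm $\|\cdot\|_\calK$ uses the degrees of $G$, but this can be avoided. Let $\calK$ instead be the convex hull of the rotated tables of all groups of order $N$. In the proof of Theorem \ref{th:2}(ii), the bound on $\langle E,X\rangle$ uses only the degrees of the group from which $X$ comes. Hence this single norm identifies every table of order $N$ to any fixed accuracy from $O(N^{3/2}\log^4N)$ random cells. Abelian groups show that the exponent $3/2$ cannot be lowered.

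Several questions are not settled here. When $D$ is much larger than $N^{1/3}$, the two bounds in Theorem \ref{th:2} may differ by a power of $N$, and part (ii) of that theorem gives only approximate recovery. Our results concern global minimizers over complex tensors. They do not provide an efficient algorithm, since the tensor nuclear norm is NP-hard to compute in general (Friedland and Lim, 2018). Nor do they cover nonconvex penalties, such as the flatness penalty proposed by Huh (2026).

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Cand\`es, E., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? {\it J. ACM} 58.
\item Derksen, H. (2016). On the nuclear norm and the singular value decomposition of tensors. {\it Found. Comput. Math.} 16.
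\item Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. {\it Math. Comp.} 87.
\item Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. {\it IEEE Trans. Inform. Theory} 57.
\item Guan, J., Jiang, B. and Li, Z. (2025). On decomposability and subdifferential of the tensor nuclear norm. arXiv:2510.04647.
\item Huh, D. (2026). Open problem: separating geometric and algorithmic compression via Cayley-table completion. arXiv:2605.29885.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Mohamadi, M. A., Li, Z., Wu, L. and Sutherland, D. J. (2024). Why do you grok? A theoretical analysis of grokking modular addition. arXiv:2407.12332.
\item Morwani, D., Edelman, B. L., Oncescu, C.-A., Zhao, R. and Kakade, S. (2024). Feature emergence via margin maximization: case studies in algebraic tasks. {\it ICLR}.
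\item Nanda, N., Chan, L., Lieberum, T., Smith, J. and Steinhardt, J. (2023). Progress measures for grokking via mechanistic interpretability. {\it ICLR}.
\item Potechin, A. and Steurer, D. (2017). Exact tensor completion with sum-of-squares. {\it COLT}.
\item Power, A., Burda, Y., Edwards, H., Babuschkin, I. and Misra, V. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
\item Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. {\it Comm. Pure Appl. Math.} 61.
\item Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. {\it J. Reine Angew. Math.} 375/376.
\item Tian, Y. (2025). Provable scaling laws of feature emergence from learning dynamics of grokking. Preprint.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12.
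\item Varma, V., Shah, R., Kenton, Z., Kram\'ar, J. and Kumar, R. (2023). Explaining grokking through circuit efficiency. arXiv:2309.02390.
\item Yuan, M. and Zhang, C.-H. (2016). On tensor completion via nuclear norm minimization. {\it Found. Comput. Math.} 16.
\item Yuan, M. and Zhang, C.-H. (2017). Incoherent tensor norms and their applications in higher order tensor completion. {\it IEEE Trans. Inform. Theory} 63.
\end{list}}

\end{document}
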